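# Ideal, non-extended formulations of logarithmic size for arbitrary triangulations, using general integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how small an ideal, non-extended MIP formulation of a combinatorial disjunctive constraint can be. The size counts the auxiliary variables and the inequalities beyond those of the standard simplex. We show that every such constraint has an ideal, non-extended formulation of size $O(\beta)$, where $\beta$ is the Boolean rank of its non-incidence matrix. With $m$ alternatives, no non-extended formulation, ideal or not, is smaller by more than a factor $O(\log m)$. It follows that the constraint modeling a piecewise linear function on an *arbitrary* triangulation with $n$ vertices in $\mathbb R^d$ has an ideal, non-extended formulation of size $O(d^2\log n)$, computable in polynomial time. For fixed $d$ this is optimal up to a constant factor for every triangulation. The formulations use general integer variables and coefficients with polynomially many digits. For every fixed $d\ge3$, both features are unavoidable in the worst case. If the coefficients must be integers of polynomial magnitude, then for such $d$ the optimal worst-case size for $m$ simplices is $\sqrt m$ up to a logarithmic factor. The main tool is a lattice simplex whose non-vertex lattice points are the solutions of a given bounded integer program.

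**Keywords** Disjunctive programming · Ideal formulations · Piecewise linear functions · Lattice simplices

**Mathematics Subject Classification** 90C11 · 52B20

## 1 Introduction

Let $\Delta:=\{x\in\mathbb R^n_{\ge0}:\sum_j x_j=1\}$. Let $\mathcal S=\{S_1,\dots,S_m\}$ be a family of $m\ge2$ sets with union $[n]:=\{1,\dots,n\}$, none of which contains another. The *combinatorial disjunctive constraint* [8] given by $\mathcal S$ is

$$x\in X(\mathcal S):=\{x\in\Delta:\ \operatorname{supp}(x)\subseteq S_i\text{ for some }i\}.\tag{1}$$

The main example comes from a function $f$ that is affine on each simplex of a triangulation with vertices $p_1,\dots,p_n\in\mathbb R^d$. If the $S_i$ are the vertex sets of the simplices, then the graph of $f$ is the image of $X(\mathcal S)$ under $x\mapsto\sum_j x_j(p_j,f(p_j))$. By a formulation of a triangulation we always mean a formulation of this constraint.

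A *MIP formulation* of (1) is a system

$$x\in\Delta,\qquad Ax+By+Cz\le b,\qquad z\in\mathbb Z^k\tag{2}$$

whose solutions project onto $X(\mathcal S)$. It is *non-extended* if there are no continuous variables $y$. It is *ideal* if its LP relaxation has extreme points and $z$ is integral in each of them. Its *size* is the number of auxiliary variables $y,z$ plus the number of rows of $A$. As is customary, the condition $x\in\Delta$ is not counted. Bounds on auxiliary variables are counted, and an equation counts as two inequalities.

Every formulation needs $\log m$ integer variables. Ideal, non-extended formulations of size $O(\log m)$ are known for univariate functions, for grid triangulations in the plane, and for the Union Jack triangulation [10,21,22]. Kis and Horváth [14] used a network representation to treat arbitrary triangulations of a grid in $\mathbb R^d$. Their ideal formulation has $O(d\log n+2^dd!)$ auxiliary variables, but it may have exponentially many facets. They left open whether, for $d\ge3$, the numbers of variables and inequalities can both be logarithmic [14, Sect. 5.8].

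Without the grid one might expect a negative answer. A triangulation with $m$ simplices in $\mathbb R^3$ can contain an arbitrary graph on about $\sqrt m$ vertices. A formulation of logarithmic size would have to encode this graph and still have only integral extreme points. We show that this is possible, and we determine what it costs.

**Main results of the paper.** Let $\beta(\mathcal S)$ be the least number of sets from which every complement $[n]\setminus S_i$ can be obtained as a union.

1. Every constraint (1) has an ideal, non-extended formulation of size $O(\beta(\mathcal S))$, with general integer variables and large coefficients (Theorem 1). Every non-extended formulation has size $\Omega(\log m+\beta(\mathcal S)/\log m)$ (Theorem 2).
2. Every triangulation with $n$ vertices in $\mathbb R^d$ has such an ideal formulation of size $O(d^2\log n)$ (Theorem 3). For grid triangulations the size is $O(d\log n+d^2\log d)$, which answers the question of [14].
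3. For $d\ge5$ and $n\ge d^3$, some triangulation needs $\Omega(d^2\log n/\log d)$ inequalities in every non-extended formulation (Theorem 4).
4. For fixed $d$, integer coefficients of polynomial magnitude suffice for an ideal, non-extended formulation of size $O(\sqrt m)$. For fixed $d\ge3$, some triangulations need size $\Omega(\sqrt m/\log m)$ in every formulation with such coefficients. They also need size $\Omega(m^{1/4})$ in every non-extended formulation with binary variables, whatever its coefficients (Theorem 5).

The construction has three steps. First, a small integer program selects an alternative from a table stored in its coefficients. This program is far from ideal. Second, its solutions are turned into the non-vertex lattice points of a lattice simplex. Third, the simplex is coupled to $x$ in a way that creates no fractional extreme points, and that lets the vertices of the simplex accept only feasible $x$.

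Section 2 reviews earlier work, and Sect. 3 develops the tools. Section 4 contains the general theorems, Sect. 5 applies them to triangulations, and Sect. 6 lists what remains open.

### 1.1 Terminology

We write $x(T):=\sum_{j\in T}x_j$, $\mathbf 1$ for the all-one vector, and $\epsilon^j$ for the $j$th unit vector. The logarithm $\log$ has base 2. A system with integer data has *coefficient length* $L$ if $L\ge1$ is the least integer such that all coefficients and right-hand sides have absolute value below $2^L$. A formulation is *binary* if its integer variables are restricted to $\{0,1\}$. The *simplices* of a triangulation are its full-dimensional cells, which we identify with their vertex sets. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, unless $d$ is said to be fixed.

## 2 Previous work

The formulations of Balas [2] and of Jeroslow and Lowe [11] are ideal, but they copy the variables for each alternative. Without copies, and with one binary variable per alternative, the convex hull can have exponentially many facets. These facets were described by Lee and Wilson [15] for triangulations, and by Kis and Horváth [14] for all disjunctions with a network representation of their type. Vielma [21] and Huchette and Vielma [9] studied the convex hull for other encodings of the alternatives.

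Vielma and Nemhauser [22] obtained logarithmic formulations from independent branching schemes. Huchette and Vielma [8] showed that two-way schemes exist exactly when all minimal infeasible supports are pairs, and that they correspond to biclique covers of the conflict graph. This approach covers planar grid triangulations [8,10] and families with a junction tree [17]. Our parameter $\beta(\mathcal S)$ is also a biclique covering number, but of the bipartite non-incidence graph between sets and elements. It is defined for every $\mathcal S$, and it is the analogue of the rectangle covering bound of Yannakakis [24].

The work closest to ours on general triangulations is that of Dobrovoczki and Kis [4]. They formulate arbitrary simplicial partitions in $\mathbb R^d$ by solving covering and coloring problems heuristically. Their formulations need not be ideal.

Counting inequalities regardless of their coefficients is also the convention for relaxation complexity [1,12], where no auxiliary variables are allowed. The bound of $\log m$ integer variables is an instance of the midpoint lemma of Lubin, Vielma and Zadik [16].

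Several of our ingredients come from other areas.

- Retrieving data from the digits of a few long numbers is a familiar device, used for instance for neural networks [3] and for short Presburger formulas [18].
- The Sylvester sequence was used by Zaks, Perles and Wills [25] to build very large lattice simplices with few interior lattice points. Kasprzyk [13] gave related examples without additional boundary points. The pairing of coordinates in Proposition 3 is modeled on White's empty tetrahedra [23].
- The random construction in Proposition 1 is the standard one for cover-free families, see [6].
- Counting arguments for the size of formulations appear in [12,19].

To our knowledge, Proposition 3, which embeds an arbitrary bounded integer program in a lattice simplex, and its use for ideal formulations are new.

## 3 Preliminaries

**Definition 1** A *cover* of $\mathcal S$ is a list $T_1,\dots,T_\beta$ of subsets of $[n]$ such that each $[n]\setminus S_i$ is the union of some of them. The least possible $\beta$ is $\beta(\mathcal S)$.

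Given a cover, define the *word* $c^i\in\{0,1\}^\beta$ of $S_i$ by setting $c^i_r=0$ if $T_r\cap S_i=\emptyset$, and $c^i_r=1$ otherwise.

**Observation 1** *A point $x\in\Delta$ has support in $S_i$ if and only if $x(T_r)=0$ for all $r$ with $c^i_r=0$. In particular the words are distinct, and $m\le2^\beta$.*

**Proposition 1** *If $|S_i|\le\kappa$ for all $i$, then a cover with at most $1+e(\kappa+1)\ln(mn)$ sets can be found in polynomial time.*

*Proof* Say that $T$ *serves* a pair $(i,j)$ with $j\notin S_i$ if $j\in T$ and $T\cap S_i=\emptyset$. A list that serves all such pairs is a cover. Put each element into $T$ independently with probability $1/(\kappa+1)$. A given pair is then served with probability at least

$$\frac1{\kappa+1}\Big(1-\frac1{\kappa+1}\Big)^{\kappa}\ge\frac1{e(\kappa+1)}.$$

By the method of conditional expectations, we can find a set that serves at least this fraction of the pairs not yet served. After $t$ such steps, at most $mn\exp(-t/(e(\kappa+1)))$ pairs remain. □

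Next we describe any set of words by a small integer program. The parameter $a$ trades the number of variables against the length of the coefficients.

**Proposition 2** *Let $W\subseteq\{0,1\}^\beta$ have $m\ge2$ elements, and let $1\le a\le\lceil\sqrt m\rceil$ be an integer. One can construct in polynomial time a set*

$$U=\{u\in\mathbb Z^p_{\ge0}:\ Eu=f,\ \mathbf 1^Tu=K\}\tag{3}$$

*whose projection onto the first $\beta$ coordinates is $W$. Here $p=O(\beta+a)$, $K$ is a positive integer with $\log K=O(\beta\lceil m/a^2\rceil)$, and the entries of $E$ and $f$ are integers of absolute value at most $K$.*

*Proof* Let $\eta\ge0$ be the least integer with $a^22^\eta\ge m$. Then $2^\eta\le2\lceil m/a^2\rceil$ and $\eta\le\lceil\log m\rceil\le\beta$. Put $R_g:=2^{\beta2^g}$ for $0\le g\le\eta$, and $R:=R_\eta$.

Read the words as integers in $[0,R_0)$. Distribute them, with repetitions if necessary, into $a^2$ groups of exactly $2^\eta$ words, indexed by $(i,j)\in[a]^2$. Let $\tau_{ij}\in[0,R)$ be the integer whose $2^\eta$ digits in base $R_0$ are the words of group $(i,j)$.

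Take binary variables $u_1,\dots,u_\beta$, $\rho_i$, $\gamma_j$, $\delta_g$, and non-negative integer variables $t_g$, $\alpha_g$, $\alpha'_g$. Impose

$$
\begin{aligned}
&\textstyle\sum_i\rho_i=\sum_j\gamma_j=1,\qquad \big|t_\eta-\sum_j\tau_{ij}\gamma_j\big|\le R(1-\rho_i), && i\in[a],\\
&t_g=R_{g-1}\alpha_g+\alpha'_g,\qquad \alpha'_g\le R_{g-1}-1, && g\in[\eta],\\
&|t_{g-1}-\alpha_g|\le R\delta_g,\qquad |t_{g-1}-\alpha'_g|\le R(1-\delta_g), && g\in[\eta],\\
&\textstyle t_0=\sum_{r=1}^\beta 2^{r-1}u_r .
\end{aligned}
$$

The first line sets $t_\eta=\tau_{ij}$ for the pair $(i,j)$ selected by $\rho$ and $\gamma$. The second line splits the $2^g$ digits of $t_g$ into an upper half $\alpha_g$ and a lower half $\alpha'_g$. The third makes $t_{g-1}$ equal to the half selected by $\delta_g$. All these numbers lie in $[0,R)$, so the inequalities whose right-hand side equals $R$ hold automatically. Hence the possible values of $t_0$ are exactly the digits of the $\tau_{ij}$, and $(u_1,\dots,u_\beta)$ ranges over $W$.

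Write each absolute value constraint as two inequalities. Give every inequality, including the upper bounds of the binary variables, a non-negative integer slack variable. Let $p-1=O(\beta+a)$ be the resulting number of variables. In every solution, each of them is at most $2R$. Put $K:=2pR$, and add a last variable that completes their sum to $K$. The data of $Eu=f$ are at most $R$ in absolute value. Since $\beta\le R$ and $a\le m\le R$, we have $\log K=O(\log R)$. □

The following statement is our main tool.

**Proposition 3** *Let $U$ be any set of the form (3), where $K\ge1$ is an integer and the entries of $E$ and $f$ are integers of absolute value at most $K$. There exist integers $\ell\le2+\log\log(2K^2)$ and $M$ with $K<M\le5K^5$, a vector $\bar v\in\mathbb Z^\ell$, and a lattice $\Lambda$ with $M\mathbb Z^D\subseteq\Lambda\subseteq\mathbb Z^D$, where $D:=2p+\ell$, such that the points of $\Lambda$ in the simplex*

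$$\Gamma:=\{w\in\mathbb R^D_{\ge0}:\ \mathbf 1^Tw=M\}$$

*are exactly the $D$ vertices of $\Gamma$ and the points $(u,u,\bar v)$ with $u\in U$. A basis of $\Lambda$ with entries in $[0,M]$ can be computed in polynomial time.*

*Proof* Let $q_1=2$ and $q_{i+1}=q_1\cdots q_i+1$ be the Sylvester sequence. Its terms are pairwise coprime. The products $\Pi_i:=q_1\cdots q_i$ satisfy $\Pi_{i+1}=\Pi_i(\Pi_i+1)$, so $\Pi_i\ge2^{2^{i-1}}$. Let $\ell\ge1$ be the least index with $\Pi:=\Pi_\ell\ge2K^2$. Then $\ell\le2+\log\log(2K^2)$ and $\Pi\le4K^4$. By induction,

$$\sum_{i=1}^\ell\frac1{q_i}=1-\frac1\Pi.\tag{4}$$

Put $M:=(\Pi+1)K$, $\bar v_i:=\Pi K/q_i$, and $E':=KE-f\mathbf 1^T$. The entries of $E'$ have absolute value at most $2K^2\le\Pi$. Let $\Lambda$ consist of all $(u,u',v)\in\mathbb Z^p\times\mathbb Z^p\times\mathbb Z^\ell$ that satisfy

$$u\equiv u',\qquad E'u\equiv0,\qquad q_iv_i+\mathbf 1^Tu\equiv0\quad(i\in[\ell])\pmod M.\tag{5}$$

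This is a lattice containing $M\mathbb Z^D$, and hence containing the vertices of $\Gamma$.

Let $u\in U$. Then $E'u=0$ and $q_i\bar v_i+\mathbf 1^Tu=M$. By (4), the coordinates of $(u,u,\bar v)$ sum to $2K+(\Pi-1)K=M$. So this point lies in $\Lambda\cap\Gamma$.

Conversely, let $(u,u',v)\in\Lambda\cap\Gamma$ be different from the vertices. All its coordinates lie in $[0,M)$, so $u=u'$. Put $\sigma:=\mathbf 1^Tu$. By (5) there are integers $n_i\ge0$ with $q_iv_i+\sigma=n_iM$. Summing the coordinates and using (4) gives

$$M=2\sigma+\sum_{i=1}^\ell\frac{n_iM-\sigma}{q_i}=M\sum_{i=1}^\ell\frac{n_i}{q_i}+\sigma\Big(1+\frac1\Pi\Big).\tag{6}$$

Suppose that $\sigma=0$. Then $\sum_i n_i\Pi/q_i=\Pi$. Reducing modulo $q_i$ shows that $q_i$ divides $n_i$, because $\Pi/q_i$ is coprime to $q_i$. Thus each $v_i=n_iM/q_i$ is a multiple of $M$, and so it is zero. Now all coordinates vanish, a contradiction.

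Therefore $\sigma>0$, and every $n_i$ is at least 1. If some $n_j$ were at least 2, then

$$\sum_i \frac{n_i}{q_i}\ge1-\frac1\Pi+\frac1{q_j}\ge1,$$

contradicting (6). So all $n_i$ equal 1, and (6) yields $\sigma=K$. Hence $v=\bar v$.

Each entry of $E'u$ now has absolute value at most $\Pi K<M$, and it is divisible by $M$. So $0=E'u=K(Eu-f)$, and $u\in U$.

Finally, $\Lambda$ is a projection of the integer solutions of a linear system of equations, so its Hermite normal form can be computed in polynomial time [20, Chap. 5]. Since $M\mathbb Z^D\subseteq\Lambda$, the diagonal entries of this basis are at most $M$. Hence all its entries lie in $[0,M]$. □

In particular, data with $L$ digits cost only $O(\log L)$ additional dimensions. This is what allows a table of $m$ words to fit into dimension $O(\beta)$.

## 4 Main results

**Theorem 1** *Let $T_1,\dots,T_\beta$ be a cover of $\mathcal S$, and let $1\le a\le\lceil\sqrt m\rceil$ be an integer. Then (1) has an ideal, non-extended formulation with general integer variables, of size $O(\beta+a)$ and coefficient length $O(\beta\lceil m/a^2\rceil)$. It can be computed from $\mathcal S$ and the cover in polynomial time. In particular, (1) has an ideal, non-extended formulation of size $O(\beta(\mathcal S))$.*

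*Proof* Apply Proposition 2 to $W=\{c^1,\dots,c^m\}$, and apply Proposition 3 to the resulting set $U$. Let the columns of $H$ be the basis of $\Lambda$. The integer variables of the formulation are $z\in\mathbb Z^D$ and $\xi,\xi',\zeta\in\mathbb Z^\beta$. We use

$$w=(u,u',v):=Hz,\qquad \mu:=\mathbf 1^Tu/M$$

as abbreviations for linear expressions in $z$; they are not variables. The constraints are $x\in\Delta$ and

$$w\ge0,\qquad \mathbf 1^Tw=M,\tag{7}$$

$$x(T_r)-u_r\ \le\ \xi_r\ \le\ x(T_r),\qquad r\in[\beta],\tag{8}$$

$$x(T_r)-u'_r\ \le\ \xi'_r\ \le\ x(T_r),\qquad r\in[\beta],\tag{9}$$

$$x(T_r)-u_r+\mu\ \le\ \zeta_r\ \le\ 1+\mu,\qquad r\in[\beta].\tag{10}$$

*Size.* There are $D+3\beta$ auxiliary variables and $D+2+6\beta$ inequalities. We have $\ell=O(\log(\beta m))$, which is $O(\beta)$ by Observation 1. Hence $D=O(\beta+a)$. After multiplying (10) by $M$, all data are integers of absolute value at most $M^2+DM$. So the coefficient length is $O(\log K)$.

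*Every $x\in X(\mathcal S)$ is feasible.* Let $\operatorname{supp}(x)\subseteq S_i$. Choose $u\in U$ that starts with $c^i$, and the integer vector $z$ with $Hz=(u,u,\bar v)$. Then (7) holds, and $\mu=K/M\in(0,1)$. By Observation 1, $x(T_r)\le u_r$ for all $r\in[\beta]$. Therefore $\xi=\xi'=0$ and $\zeta=\mathbf 1$ satisfy (8)–(10).

*Every feasible $x$ lies in $X(\mathcal S)$.* In a feasible solution we have $w\in\Lambda\cap\Gamma$. By Proposition 3 there are two cases.

First suppose that $w$ is a vertex of $\Gamma$. Then $u=0$ or $u'=0$. By (8) or (9), every $x(T_r)$ is an integer, hence 0 or 1. So each $T_r$ either contains $\operatorname{supp}(x)$ or is disjoint from it. Pick $j\in\operatorname{supp}(x)$ and a set $S_i$ containing $j$. If $c^i_r=0$, then $j\notin T_r$, and therefore $x(T_r)=0$. By Observation 1, $\operatorname{supp}(x)\subseteq S_i$.

Now suppose that $w=(u,u,\bar v)$ with $u\in U$. Then $u$ starts with some word $c^i$, and $0<\mu<1$. Let $c^i_r=0$. By (8), $x(T_r)$ is an integer. The upper bound in (10) gives $\zeta_r\le1$, and then the lower bound gives $x(T_r)\le1-\mu<1$. So $x(T_r)=0$, and again $\operatorname{supp}(x)\subseteq S_i$.

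*The formulation is ideal.* Let $Q$ be the LP relaxation, and let $Q_0:=\Delta\times H^{-1}\Gamma$. Over a point $(x,z)\in Q_0$, each of the variables $\xi_r,\xi'_r,\zeta_r$ ranges independently over an interval whose endpoints are affine functions of $(x,z)$. These intervals are non-empty on all of $Q_0$, because $u_r,u'_r\ge0$ and $x(T_r)\le1$. In particular, $Q$ is a non-empty polytope.

Consider an extreme point of $Q$. Each of the $3\beta$ variables is at an endpoint of its interval. Making the same choice of endpoints over every point of $Q_0$ defines an injective affine map $Q_0\to Q$ whose image contains our extreme point. Hence $(x,z)$ is an extreme point of $Q_0$, that is, $x=\epsilon^j$ and $Hz=M\epsilon^i$ for some $j$ and $i$.

Since $M\epsilon^i\in\Lambda$, the vector $z$ is integral. Moreover, $x(T_r),\mu\in\{0,1\}$ and $u_r,u'_r\in\{0,M\}$. So all endpoints in (8)–(10) are integers, and $\xi,\xi',\zeta$ are integral. □

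We turn to lower bounds. The remaining statements of this section allow arbitrary real coefficients, and they do not assume that the given formulation is ideal.

**Proposition 4** *Let $Ax+Cz\le b$ define a non-extended formulation of (1). For every $i$ and every $j\notin S_i$ there is a row $r$ such that the entries $A_{rj'}$, $j'\in S_i$, have a common value, and $A_{rj}$ exceeds this value.*

*Proof* Let $F$ be the face of $\Delta$ with support in $S_i$. It is covered by the countably many polytopes $F_z:=\{x\in F:Ax+Cz\le b\}$, $z\in\mathbb Z^k$. So some $F_z$ has the same dimension as $F$. Fix this $z$, and take $\bar x$ in the relative interior of $F_z$. Then $\operatorname{supp}(\bar x)=S_i$. Any inequality that is tight at $(\bar x,z)$ is tight on the affine hull of $F$, so its row of $A$ is constant on $S_i$.

For $0<\theta<1$, the point $(1-\theta)\bar x+\theta\epsilon^j$ has support $S_i\cup\{j\}$, which lies in no member of $\mathcal S$. So, together with $z$, it violates some inequality. For small $\theta$, that inequality must be tight at $(\bar x,z)$. Its row has the required properties. □

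**Theorem 2** *Every formulation of (1) has at least $\log m$ integer variables. Every non-extended formulation of (1) has at least $\beta(\mathcal S)/\lceil\log(m+1)\rceil$ inequalities.*

*Proof* The first claim is the parity argument of [16]. For each $i$, take a solution whose $x$-part has support exactly $S_i$. If two of these solutions had integer parts congruent modulo 2, their midpoint would be feasible. Its support is the union of two members of $\mathcal S$, which is impossible. Thus $m\le2^k$.

For the second claim, let there be $s$ inequalities. For each row $r$, let $V_r$ be the set of values that this row of $A$ takes on those $S_i$ on which it is constant. Then $|V_r|\le m$. Let $\phi_r(j)\in\{0,\dots,m\}$ be the number of elements of $V_r$ that are smaller than $A_{rj}$. For each of the $\lceil\log(m+1)\rceil$ binary positions $t$, let $T_{r,t}$ be the set of all $j$ for which bit $t$ of $\phi_r(j)$ is 1.

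Let $j\notin S_i$, and take the row $r$ given by Proposition 4. Then $\phi_r$ is constant on $S_i$, and it is strictly larger at $j$. So some bit $t$ is 1 at $j$ and 0 on $S_i$. This means that $j\in T_{r,t}$ and $T_{r,t}\cap S_i=\emptyset$. Hence the sets $T_{r,t}$ form a cover, and $\beta(\mathcal S)\le s\lceil\log(m+1)\rceil$. □

**Corollary 1** *If (1) has any non-extended formulation with $s$ inequalities, then it has an ideal, non-extended formulation of size $O(s\log m)$, with general integer variables.*

## 5 Applications

### 5.1 Piecewise linear functions on arbitrary triangulations

**Theorem 3** *Every triangulation in $\mathbb R^d$ with $n$ vertices and $m\ge2$ simplices has an ideal, non-extended formulation of size $O(d\log(mn))$, which is $O(d^2\log n)$. It has general integer variables and coefficient length $O(dm\log(mn))$, and it can be computed in polynomial time. For fixed $d$, its size is within a constant factor of the minimum size of any formulation of the same triangulation.*

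*Proof* Apply Proposition 1 with $\kappa=d+1$, and then Theorem 1 with $a=1$. The second size bound follows from $m\le n^{d+1}$. Since $n\le(d+1)m$, the size is $O(\log m)$ for fixed $d$, which matches Theorem 2. □

**Corollary 2** *Every triangulation of a box in $\mathbb R^d$, $d\ge2$, whose vertices are the $n$ integer points of the box, has an ideal, non-extended formulation of size $O(d\log n+d^2\log d)$, with variables and coefficients as in Theorem 3.*

*Proof* Each simplex has volume at least $1/d!$, and the box has volume less than $n$. So $m\le d!\,n$. □

Compared with [14], the number of inequalities becomes logarithmic in $n$, and the term $2^dd!$ is replaced by a polynomial in $d$.

**Remark 1** The proof of Theorem 3 uses only that $|S_i|\le d+1$. By Carathéodory's theorem, any union of polytopes in $\mathbb R^d$ with $n$ vertices in total is a linear image of a set $X(\mathcal S)$ with this property. Such a union therefore has an ideal formulation consisting of $n$ convex multipliers and $O(d^2\log n)$ general integer variables and inequalities, however many polytopes it contains.

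### 5.2 Dependence on the dimension

Our remaining lower bounds use a standard triangulation of the cyclic polytope, see [26]. Let $d\ge3$, $n\ge d+2$, $h:=\lceil d/2\rceil$, and $N:=\lfloor(n-1)/2\rfloor$. Place vertex $j\in[n]$ at $(j,j^2,\dots,j^d)$, and lift it to height $j^{d+1}$. The lower facets of the lifted polytope project to a triangulation $\mathcal T_{d,n}$.

A set $S$ of $d+1$ vertices is a simplex of $\mathcal T_{d,n}$ if and only if $\prod_{j\in S}(t-j)\ge0$ for all $t\in[n]$. The lifted polytope is a cyclic polytope of dimension $d+1$, so for fixed $d$ there are $O(n^h)$ simplices.

For an $h$-element set $I\subseteq[N]$, let $S(I)$ consist of the vertices $2i$ and $2i+1$ for $i\in I$, together with vertex 1 if $d$ is even. Each factor $(t-2i)(t-2i-1)$ is non-negative on the integers, and $t-1$ is non-negative on $[n]$. So $S(I)$ is a simplex of $\mathcal T_{d,n}$.

We also need the lower bound on cover-free families due to D'yachkov and Rykov [5]; see Füredi [7] for a short proof. *There is an absolute constant $c_0>0$ with the following property. Let $g\ge2$, and let $T_1,\dots,T_s$ be subsets of a set with $N'\ge g^3$ elements. Suppose that for every $g$-element subset $J$ and every element $i\notin J$, some $T_r$ contains $i$ and is disjoint from $J$. Then $s\ge c_0g^2\log N'/\log g$.*

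**Theorem 4** *For $d\ge5$ and $n\ge d^3$, every non-extended formulation of $\mathcal T_{d,n}$ has $\Omega(d^2\log n/\log d)$ inequalities. This holds for arbitrary real coefficients, whether or not the formulation is ideal.*

*Proof* Put $g:=h-1\ge2$. For each row $r$ of the formulation, let

$$T_r:=\{i\in\{2,\dots,N\}:\ A_{r,2i}>A_{r,2}\}.$$

Let $J$ be a $g$-element subset of $\{2,\dots,N\}$, and let $i$ be another element of this range. The simplex $S(J\cup\{1\})$ contains vertex 2 and the vertices $2i'$ for $i'\in J$, but not vertex $2i$. By Proposition 4, some $T_r$ contains $i$ and is disjoint from $J$. Since $N-1\ge n/8\ge g^3$, the bound on cover-free families applies and gives the claim. □

### 5.3 Size versus coefficient length

**Theorem 5** *Fix $d\ge3$, and let $h:=\lceil d/2\rceil$.*

*(i) For every triangulation in $\mathbb R^d$ with $m\ge2$ simplices and every integer $1\le a\le\lceil\sqrt m\rceil$, there is an ideal, non-extended formulation with general integer variables, of size $O(a+\log m)$ and coefficient length $O(\lceil m/a^2\rceil\log m)$.*

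*Moreover, there are a constant $c>0$ and triangulations of convex polytopes in $\mathbb R^d$, with an arbitrarily large number $m$ of simplices, for which the following hold.*

*(ii) Every formulation with integer data, of size $s$ and coefficient length $L$, satisfies $L\,s\,(s+m^{1/h})\ge cm$. The formulation may be extended, and it need not be ideal.*

*(iii) Every binary, non-extended formulation, with arbitrary real coefficients, has size at least $cm^{1/4}$.*

*Proof* Part (i) follows from Proposition 1 and Theorem 1, as $\beta=O(\log m)$.

For the lower bounds, let $N$ be large, $n=2N+1$, and $\nu:=\binom Nh$. For each $h$-element set $I\subseteq[N]$, the set $F(I):=\{2i:i\in I\}$ is a face of $\mathcal T_{d,n}$. Given any family $\mathcal H$ of such sets $I$, perform stellar subdivisions at the faces $F(I)$, $I\in\mathcal H$, in a fixed order. Call the result $\mathcal T_{\mathcal H}$.

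A stellar subdivision at $F(I)$ inserts a new vertex at its barycenter, and splits each simplex containing $F(I)$ into $h\ge2$ simplices. It destroys exactly the faces containing $F(I)$, and every new face contains the new vertex. Hence $F(I)$ is a face of $\mathcal T_{\mathcal H}$ if and only if $I\notin\mathcal H$.

Each original simplex is affected by at most $\binom{d+1}h$ subdivisions, so it is split into a bounded number of pieces. There are at least $\nu$ original simplices, namely the $S(I)$. So $\mathcal T_{\mathcal H}$ has $m=\Theta(\nu)=\Theta(N^h)$ simplices.

Let $x^I$ be the point of $\Delta$ with value $1/h$ on $F(I)$. It is feasible for $\mathcal T_{\mathcal H}$ if and only if $I\notin\mathcal H$. Define the *trace* of a formulation by deleting all columns of $A$ other than those of the vertices $2,4,\dots,2N$. The trace decides the feasibility of every $x^I$, so it determines $\mathcal H$. By adding zero rows and columns, we may assume that the trace of a formulation of size at most $s$ has exactly $s$ inequalities and $s$ auxiliary variables. It then has $s(N+s+1)$ entries.

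*Integer data.* For given $s$ and $L$, the number of traces, including the choice of which variables are integer, is at most

$$2^s\cdot2^{(L+1)s(N+s+1)}\le2^{3Ls(N+s+1)}.$$

At most $\nu^2$ pairs $(s,L)$ satisfy $Ls(N+s+1)\le\nu/6$. So at most $\nu^22^{\nu/2}$ families $\mathcal H$ admit a formulation with such parameters.

*Binary, non-extended formulations.* Let $s:=\lfloor\theta\nu^{1/4}\rfloor$ for a small constant $\theta>0$. Regard the $\kappa:=s(N+s+1)$ entries of the trace as real unknowns. For each set $I$, each $z\in\{0,1\}^s$ and each row, the slack at $(x^I,z)$ is a linear form in these unknowns. There are $\omega:=\nu2^ss$ such forms, and their signs determine $\mathcal H$.

By the usual count of the faces of a hyperplane arrangement, the number of sign vectors is at most $\sum_{i\le\kappa}2^i\binom\omega i\le(2\omega+1)^\kappa$. Since $h\ge2$, we have $N=O(\sqrt\nu)$. Therefore

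$$\kappa\log(2\omega+1)=O\big(s\sqrt\nu\,(s+\log\nu)\big)\le\nu/2$$

for small $\theta$ and large $N$. So at most $2^{\nu/2}$ families admit a binary, non-extended formulation of size at most $s$.

There are $2^\nu$ families in total, so for large $N$ some family belongs to neither class. Its triangulation satisfies (ii) and (iii), because $\nu=\Theta(m)$ and $N=\Theta(m^{1/h})$. □

For sizes between $m^{1/h}$ and $\sqrt m$, parts (i) and (ii) determine the worst-case coefficient length up to a factor $O(\log m)$. For polylogarithmic size, part (ii) forces coefficients with $m^{1-1/h-o(1)}$ digits. Taking $a=\lceil\sqrt m\rceil$ in (i), and $L=O(\log m)$ in (ii), we obtain the following.

**Corollary 3** *Fix $d\ge3$. Every triangulation in $\mathbb R^d$ with $m$ simplices has an ideal, non-extended formulation of size $O(\sqrt m)$, with general integer variables and integer coefficients of absolute value $m^{O(1)}$. For some triangulations, every formulation with such coefficients has size $\Omega(\sqrt m/\log m)$.*

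## 6 Final remarks

When size is measured by the numbers of auxiliary variables and inequalities, the structure of a triangulation is no obstacle to an ideal, non-extended formulation of logarithmic size in fixed dimension. For general combinatorial disjunctive constraints, requiring a non-extended formulation to be ideal costs at most a logarithmic factor.

We make no claim that these formulations are useful in floating-point solvers. Theorem 5 shows that, on worst-case triangulations with $d\ge3$, every formulation of logarithmic size with integer data has very long coefficients. We do not claim that this is so for grid triangulations.

Three gaps remain. The factor $\log d$ between Theorems 3 and 4 mirrors the known gap for cover-free families. We do not know whether the factor $\log m$ in Corollary 1 is needed. Finally, at polylogarithmic size the worst-case coefficient length lies between $m^{1-1/\lceil d/2\rceil-o(1)}$ and $m^{1+o(1)}$, and its exponent is open.
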